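\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newsavebox{\algbox}
\newenvironment{boxedalg}[1]
 {\begin{center}\begin{lrbox}{\algbox}\begin{minipage}{.95\linewidth}\begin{algo}[#1]\mbox{}\par}
 {\end{algo}\end{minipage}\end{lrbox}\fbox{\usebox{\algbox}}\end{center}}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rmin}{r_{\min}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Ac}{\mathsf{A}}
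\newcommand{\Halve}{\mathsf{HalvingAverages}}
\newcommand{\AlignRun}{\mathsf{AlignAndRun}}
\newcommand{\Main}{\mathsf{AlignedAverages}}

\title{A Short Proof for Differentially-Private $k$-Tuple Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kaplan, Mansour, Stemmer and Tsfadia reduced the private clustering of well-separated data to the private aggregation of unordered $k$-tuples of points. Their main theorem says that if the tuples form $k$ far-apart clusters, then the cluster averages can be estimated privately in near-linear time, each with error proportional to the unknown radius of its cluster.

We give a short proof of this theorem through a different algorithm. It orders the tuples according to a few random reference tuples, erases those on which the references disagree, and continues with probability exponentially small in the number of erasures. This probability cancels the cost of group privacy, so no analysis of almost-clustered inputs is needed. From the theory of privacy we use only the Gaussian mechanism and composition.
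\end{abstract}

\section{Introduction}

A differentially private algorithm \cite{DMNS06} must protect every input, even if it is meant to be accurate only on easy ones. In clustering, this requirement can make a trivial task hard to analyze. Suppose that, following the sample-and-aggregate method \cite{NRS07}, we run a non-private clustering algorithm on $n$ parts of the data. On an easy instance we get $n$ similar sets of $k$ centers, and it only remains to combine them. Cohen, Kaplan, Mansour, Stemmer and Tsfadia \cite{CKMST21} isolated this step as the \emph{$k$-tuple clustering} problem. Their applications use the following version.

\begin{definition}[informal, see Definition~\ref{def:estimator}]
We are given $n$ unordered $k$-tuples of points in $\R^d$. If there are $k$ far-apart balls that each contain one point of every tuple, we must estimate the average of the points in each ball, with error small relative to its radius. Privacy with respect to replacing a tuple is required whether or not such balls exist.
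\end{definition}

The main theorem of \cite{CKMST21}, restated below as Theorem~\ref{thm:main}, solves this problem. Its proof privately tests that all but a few tuples fit one system of balls, shows by a geometric argument that any two such systems induce almost the same clusters, and then privately finds the range of each cluster before averaging it. The simplest subsequent solution that we know, based on FriendlyCore \cite{TCKMS22}, replaces the test with a stable filter. It still needs a geometric argument for the filtered tuples and a private search for the cluster diameters.

\begin{question}
Can the theorem be proved without reasoning about inputs that are only approximately clustered?
\end{question}

We show that it can. We obtain the privacy, accuracy and running-time guarantees of \cite{CKMST21} for a new algorithm, and the required separation drops from $16$ to any number greater than $4$.

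\subsection{Our algorithm for the $k$-tuple problem}

There are two obstacles: the tuples are unordered, and the radii are unknown.

To order the tuples, we sample a few of them as \emph{references} and check that they order one another consistently by the nearest-point rule. Each reference then proposes an order for every input tuple. We erase the tuples on which the proposals differ. If there are $b$ of these, we average the resulting table with probability $\frac12e^{-\eps b}$ and give up otherwise. Changing a non-reference affects one row of the table, which is harmless. Adding a reference may erase any number $g$ of further rows, and group privacy then loses a factor $e^{\eps g}$. But the probability of continuing falls by exactly this factor. Hence an extra reference cannot make any outcome much more likely. Since a given tuple is rarely a reference, this one-sided bound implies privacy. The argument does not even use the triangle inequality.

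To average a cluster of unknown radius $r$, we repeatedly take a noisy clipped average around the current estimate, halving the clipping radius each time. Once that radius falls below $r$, the averages may be badly biased. We do not try to detect this moment. We clip the \emph{steps} as well, so that all the later steps together form a small geometric series.

\subsection{Applications}

The algorithms of \cite[Sections 5 and 6]{CKMST21} for stable $k$-means instances and for separated mixtures of Gaussians access $k$-tuple clustering through an oracle, namely a private averages-estimator with $\alpha=1$. Our algorithm provides this oracle from $\tilde O(\sqrt{dk}/\eps)$ tuples. We do not revisit these reductions. Nor do we treat the second algorithm of that paper, $\mathsf{PrivatekNoisyCenters}$, which assumes a much larger separation and does not estimate the averages.

\subsection{Other Related Work}

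Sampling reference tuples and assigning points to their nearest reference point are ideas from \cite{CKMST21}. The FriendlyCore solution of Tsfadia et al.\ \cite{TCKMS22} has four components: a general privacy theorem for a randomized filter, a geometric proof that the filtered tuples can be ordered consistently, a private search for diameters, and a second use of the filter for averaging. Here Section~\ref{sec:align} replaces the first two and Section~\ref{sec:halve} the last two. FriendlyCore already lowers the sample complexity of \cite{CKMST21}, and we claim no improvement over it in that respect. Arbas, Ashtiani and Liaw \cite{AAL23} give a simple aggregator for unordered mixture components in the propose-test-release style \cite{DL09}. It perturbs a single tuple, so it does not estimate the averages with error that vanishes as $n$ grows.

Our final privacy calculation follows the usual one for amplification by sub-sampling \cite{KLNRS11}, and the weight $e^{-\eps b}$ is in the spirit of the exponential mechanism \cite{MT07}. Repeating a private trial until it succeeds is studied in \cite{LT19}; basic composition suffices here. Sub-sampling is combined with monotonicity, for real-valued statistics, in \cite{BLMS26}. The step that we have not seen elsewhere is the cancellation in Claim~\ref{clm:add}.

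Our averaging procedure combines two known ideas. Clipping to shrinking balls comes from CoinPress \cite{BDKU20}; a variant with a private stopping test appears in \cite{SAR26}. Bounding the harm done after an unknown last useful round by a geometric series is a technique from adaptive optimization \cite{JN14}, used under privacy by Asi, Levy and Duchi \cite{ALD21}.

\section{Preliminaries}

\subsection{Notation}

Norms are Euclidean, logarithms are natural unless a base is shown, and $B(c,r)$ is the closed ball with center $c$ and radius $r>0$. For $\rho>0$ let $\clip_\rho(v)=v/\max\{1,\norm v/\rho\}$.

A \emph{$k$-tuple} is a multiset of $k$ points of $\R^d$, and an \emph{ordering} of it lists these points as a sequence. All input points lie in $B(0,\Lambda)$ for a known $\Lambda$. A \emph{database} $\cT=(X_1,\dots,X_n)$ consists of $n$ $k$-tuples. A \emph{table} is an $n\times k$ array of points of $B(0,\Lambda)$. Two databases are \emph{neighboring} if they differ in one tuple, and two tables are neighboring if they differ in one row.

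\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\Ac$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $\Pr[\Ac(U)\in E]\le e^\eps\Pr[\Ac(U')\in E]+\delta$ for all neighboring inputs $U,U'$ and all events $E$.
\end{definition}

\begin{fact}[Group privacy]\label{fact:group}
If $\Ac$ is $(\eps,\delta)$-DP with $\eps>0$, and the tables $U,V$ differ in at most $g$ rows, then $e^{-\eps g}\Pr[\Ac(V)\in E]\le\Pr[\Ac(U)\in E]+\delta/\eps$.
\end{fact}
\begin{proof}
Since $\delta+\delta/\eps\le e^\eps\delta/\eps$, changing a row multiplies $\Pr[\Ac(\cdot)\in E]+\delta/\eps$ by at most $e^\eps$.
\end{proof}

\begin{fact}[Basic composition and post-processing \cite{DR14}]\label{fact:comp}
Any function of the outputs of $T$ independent runs of an $(\eps,\delta)$-DP algorithm is $(T\eps,T\delta)$-DP.
\end{fact}

\begin{fact}[The Gaussian mechanism {\cite[Lemmas 2.3 and 2.5, Proposition 1.3]{BS16}}]\label{fact:gauss}
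Suppose that an algorithm sees its input only through $Q$ adaptively chosen $\R^d$-valued queries. Each query changes by at most $s$ in norm between neighboring inputs, and is answered with independent $\cN(0,\sigma^2I)$ noise added. Then the algorithm is $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-DP for $\kappa=Qs^2/(2\sigma^2)$. In particular, for $\eps\le1$ and $\delta\le1/e$, it is $(\eps,\delta)$-DP when $\sigma=\frac{2s}{\eps}\sqrt{Q\log(1/\delta)}$.
\end{fact}

\subsection{Concentration Bounds}

\begin{fact}[{\cite[Lemma 1]{LM00}}]\label{fact:tail}
If $\xi\sim\cN(0,\sigma^2I)$ in $\R^d$, then $\norm\xi\le\sigma\big(\sqrt d+\sqrt{2\log(1/\beta)}\big)$ with probability at least $1-\beta$.
\end{fact}

\section{$k$-Tuples Clustering}

\begin{definition}[partitioned by $\Delta$-far balls \cite{CKMST21}]
Balls $B_i=B(c_i,r_i)$, $i\in[k]$, are \emph{$\Delta$-far} if $\norm{c_i-c_{i'}}\ge\Delta\max\{r_i,r_{i'}\}$ whenever $i\ne i'$. They \emph{partition} $\cT$ if every tuple of $\cT$ has exactly one point in each $B_i$. We then write $a_i$ for the average of the $n$ input points in $B_i$.
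\end{definition}

\begin{definition}[averages-estimator]\label{def:estimator}
An algorithm is an \emph{$(\alpha,\rmin,\beta,\Delta)$-averages-estimator} if the following holds for every database $\cT$ and all $\Delta$-far balls that partition it. With probability at least $1-\beta$, the output on $\cT$ is a $k$-tuple that has an ordering $(\hat a_1,\dots,\hat a_k)$ with
\[
\norm{\hat a_i-a_i}\le\alpha\max\{r_i,\rmin\}\qquad\text{for all } i\in[k].
\]
\end{definition}

Definitions 3.8 and 3.10 of \cite{CKMST21} ask for this bound only for \emph{some} partitioning balls that are centered at the $a_i$ and have separation greater than $3$. For $\Delta=16$ our definition implies theirs, since the balls $B(a_i,2r_i)\supseteq B_i$ are $7$-far.

The theorem to be proved collects the guarantees of Theorems 4.15 and 4.16 and Remark 4.17 of \cite{CKMST21}. There, $\ell=\frac{4m}\eps\log\frac{8m}{\beta\delta}$ for a certain integer $m\ge1$, and privacy is claimed only for $n\ge2\ell+2$.

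\begin{theorem}[Main theorem]\label{thm:main}
For some absolute constant $\lambda$, the following is true. Let $n,d,k\in\mathbb N$, $\eps,\delta,\beta\in(0,1]$, $0<\rmin\le\Lambda$ and $\ell\ge\frac4\eps\log\frac8{\beta\delta}$, and put $H=\log\frac{\Lambda dk}{\rmin\beta}$. There is an $(\eps,\delta)$-DP algorithm with running time $\tilde O(dk^2n)$ that, provided
\begin{equation}\label{eq:n}
n\ge\frac{\lambda k\ell H\sqrt{d\log(dk\ell/\delta)}}{\eps},
\end{equation}
is an $(\alpha,\rmin,\beta,16)$-averages-estimator with
\begin{equation}\label{eq:alpha}
\alpha=\frac{\lambda dk\ell\sqrt{\log(k\ell/\delta)}}{\eps n}\Big(\sqrt{\log(dk\ell/\delta)\log(dk\ell/\beta)}+H\Big).
\end{equation}
\end{theorem}

\section{Our Algorithms}

Section~\ref{sec:halve} averages the columns of a table. Section~\ref{sec:align} lets a private algorithm for tables run on unordered tuples. Section~\ref{sec:main} combines the two and proves Theorem~\ref{thm:main}. Throughout,
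\[
L=\lceil\log_2(\Lambda/\rmin)\rceil,\qquad Q=k(L+1),\qquad \rho_t=2^{-t}\Lambda .
\]

\subsection{Algorithm $\Halve$}\label{sec:halve}

\begin{boxedalg}{$\Halve$}
Input: A table $U$ and parameters $\eps,\delta\in(0,1/4]$, $\beta\in(0,1]$.

Operation:
\begin{enumerate}
\item Let $\sigma=\frac4{\eps n}\sqrt{Q\log(1/\delta)}$ and $\eta=\sigma\big(\sqrt d+\sqrt{2\log(Q/\beta)}\big)$.
\item For each column $(x_1,\dots,x_n)$ of $U$, draw independent $\xi_0,\dots,\xi_L\sim\cN(0,\sigma^2I)$. Let $y_0=\frac1n\sum_jx_j+\rho_0\xi_0$, and for $t=1,\dots,L$ let
\[
y_t=y_{t-1}+\clip_{3\eta\rho_t}\Big(\frac1n\sum_{j=1}^n\clip_{\rho_t}(x_j-y_{t-1})+\rho_t\xi_t\Big).
\]
\item Output the unordered $k$-tuple of final points $y_L$, one from each column.
\end{enumerate}
\end{boxedalg}

\subsubsection{Properties of $\Halve$}

\begin{claim}[Privacy]\label{clm:halve-priv}
$\Halve$ is $(\eps,\delta)$-DP.
\end{claim}
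\begin{proof}
Divide the average computed in round $t\ge0$ by $\rho_t$. The result is an average of $n$ vectors of norm at most $1$, one per row, and it is used only after $\xi_t$ is added. So Fact~\ref{fact:gauss} applies with $Q$ queries and $s=2/n$.
\end{proof}

\begin{claim}[Utility]\label{clm:halve-util}
Suppose that $\eta\le1/4$. With probability at least $1-\beta$, the following holds for every column: if its points lie within distance $r\ge\rmin$ of their average $a$, then $\norm{y_L-a}\le16\eta r$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:tail}, with probability at least $1-\beta$ all $Q$ noise vectors have norm at most $\eta$. Assume this. Let $\tau\ge0$ be the first index with $\rho_\tau<4r$. Then $\tau\le L$, and $r\le\rho_t/2$ for $1\le t\le\tau$.

We show by induction that $y_t=a+\rho_t\xi_t$ for $t\le\tau$. This holds for $t=0$. If it holds for $t-1$, then $\norm{y_{t-1}-a}\le2\eta\rho_t\le\rho_t/2$. Hence $\norm{x_j-y_{t-1}}\le\rho_t$ for all $j$, and the inner clipping does nothing. The argument of the outer clipping is therefore $a-y_{t-1}+\rho_t\xi_t$. Its norm is at most $3\eta\rho_t$, so the outer clipping does nothing either, and $y_t=a+\rho_t\xi_t$.

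Each later round $t$ moves the estimate by at most $3\eta\rho_t$. Thus
\[
\norm{y_L-a}\le\eta\rho_\tau+3\eta\sum_{t>\tau}\rho_t\le4\eta\rho_\tau\le16\eta r.\qedhere
\]
\end{proof}

\subsection{Algorithm $\AlignRun$}\label{sec:align}

For a $k$-tuple $X$ and a point $z$, let $X(z)$ be the point of $X$ nearest to $z$, with ties broken lexicographically. For a sequence $Z=(z_1,\dots,z_k)$, let $X(Z)=(X(z_1),\dots,X(z_k))$.

\begin{definition}[alignment]
An \emph{alignment} of a nonempty set $R\subseteq[n]$ is a choice of an ordering $Z_j$ of $X_j$ for each $j\in R$, such that $X_h(Z_j)=Z_h$ for all $h,j\in R$.
\end{definition}

Any one $Z_j$ determines the others, so an alignment, if it exists, is unique up to a common permutation of the $k$ positions. Call an algorithm for tables \emph{symmetric} if permuting the columns does not change its output distribution. $\Halve$ is symmetric.

\begin{boxedalg}{$\AlignRun$}
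Input: A database $\cT=(X_1,\dots,X_n)$ and $\eps,\delta\in(0,1/4]$ such that $p:=\log(1/\delta)/n\le\eps$.

Oracle: A symmetric $(\eps,\delta)$-DP algorithm $\Ac$ for tables.

Operation:
\begin{enumerate}
\item Form a set $R$ of \emph{references} by taking each $j\in[n]$ independently with probability $p$.
\item\label{step:check} If $1\le|R|\le4pn$ and $R$ has an alignment $(Z_j)_{j\in R}$, continue. Otherwise output $\bot$.
\item\label{step:table} Build a table $U$ as follows. For $h\in[n]$, if $X_h(Z_j)$ is the same sequence for all $j\in R$, let it be row $h$. Otherwise \emph{erase} row $h$, that is, set it to $(0,\dots,0)$. Let $b$ be the number of erased rows.
\item With probability $q=\frac12e^{-\eps b}$ output $\Ac(U)$. Otherwise output $\bot$.
\end{enumerate}
\end{boxedalg}

A different choice of alignment only permutes the columns of $U$, so it does not affect the output distribution. The upper bound on $|R|$ serves only to control the running time.

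\subsubsection{Properties of $\AlignRun$}

The first claim is the only place where the analysis uses the separation of the balls.

\begin{claim}[Correctness]\label{clm:correct}
Let $\cT$ be partitioned by $\Delta$-far balls $B_1,\dots,B_k$ with $\Delta>4$, and let $U^*$ be the table whose entry $(j,i)$ is the point of $X_j$ in $B_i$. Then $\AlignRun$ calls $\Ac$ with probability at least $1/4$, and whenever it does, $U=U^*$ up to the order of the columns.
\end{claim}
\begin{proof}
For $z,x\in B_i$ and $x'\in B_{i'}$ with $i'\ne i$,
\[
\norm{z-x}\le2r_i<(\Delta-2)\max\{r_i,r_{i'}\}\le\norm{z-x'}.
\]
So the rows $Z_1,\dots,Z_n$ of $U^*$ satisfy $X_h(Z_j)=Z_h$ for all $h,j\in[n]$. They give an alignment of every nonempty $R$, for which $U=U^*$ and $q=1/2$. Finally, $\Pr[R=\emptyset]\le e^{-pn}=\delta\le1/4$, and $\Pr[|R|>4pn]\le1/4$ by Markov's inequality.
\end{proof}

For privacy, fix databases $\cT,\cT'$ that differ only at index $j$, and fix an event $E$. Let $f(R)$ be the probability that the output on $\cT$ lies in $E$, given the reference set $R$. Thus
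\begin{equation}\label{eq:f}
f(R)=q\Pr[\Ac(U)\in E]+(1-q)\mathbf 1_{\bot\in E},
\end{equation}
where $q$ and the first term are taken to be $0$ if Step~\ref{step:check} rejects $R$. Primes denote the same quantities for $\cT'$.

\begin{claim}[Changing a non-reference]\label{clm:change}
If $j\notin R$, then $f(R)\le e^{2\eps}f'(R)+\delta/2$.
\end{claim}
\begin{proof}
Step~\ref{step:check} behaves identically on the two databases. If it rejects, then $f(R)=f'(R)$. Otherwise $U$ and $U'$ differ at most in row $j$, and $|b-b'|\le1$, so $e^{-\eps}q'\le q\le e^\eps q'$. Using $q,q'\le1/2$, we bound the two terms of \eqref{eq:f} by
\[
q\Pr[\Ac(U)\in E]\le e^{2\eps}q'\Pr[\Ac(U')\in E]+\delta/2,
\qquad
1-q\le1-q'+\eps q'\le e^\eps(1-q').\qedhere
\]
\end{proof}

\begin{claim}[Adding a reference]\label{clm:add}
If $R\ne\emptyset$, then $f(R\cup\{j\})\le2f(R)+\delta/\eps$.
\end{claim}
\begin{proof}
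Mark the quantities for $R\cup\{j\}$ with a plus sign. For the second term of \eqref{eq:f}, we have $1-q^+\le1\le2(1-q)$. For the first term, we may assume that $R\cup\{j\}$ passes Step~\ref{step:check}. Then $R$ passes too, with the restricted alignment. A row erased under $R$ is also erased under $R\cup\{j\}$, and a row erased under neither is the same in both tables. So $U^+$ and $U$ differ in at most $g=b^+-b$ rows, while $q^+=qe^{-\eps g}$. By Fact~\ref{fact:group},
\[
q^+\Pr[\Ac(U^+)\in E]=q\,e^{-\eps g}\Pr[\Ac(U^+)\in E]\le q\Pr[\Ac(U)\in E]+\delta/\eps.\qedhere
\]
\end{proof}

\begin{claim}[Privacy]\label{clm:align-priv}
$\AlignRun$ is $(5\eps,3\delta)$-DP.
\end{claim}
\begin{proof}
Let $P$ and $P'$ be the probabilities of $E$ on inputs $\cT$ and $\cT'$, and let $S$ be the random set of references other than $j$. Since $p\le\eps\le1/4$, we have $p\Pr[S=\emptyset]=p(1-p)^{n-1}\le(1-p)^n\le\delta$. By Claim~\ref{clm:add},
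\begin{align*}
P&=\Ex\big[(1-p)f(S)+pf(S\cup\{j\})\big]\\
&\le(1+p)\Ex[f(S)]+p\delta/\eps+p\Pr[S=\emptyset]\ \le\ (1+p)\Ex[f(S)]+2\delta.
\end{align*}
On the other hand, $P'\ge(1-p)\Ex[f'(S)]$. Claim~\ref{clm:change} now gives
\[
P\le\frac{1+p}{1-p}\,e^{2\eps}P'+3\delta\le e^{5\eps}P'+3\delta.\qedhere
\]
\end{proof}

\subsection{Algorithm $\Main$}\label{sec:main}

It remains to raise the success probability by repetition.

\begin{boxedalg}{$\Main$}
Input: A database $\cT$ of $n$ $k$-tuples and parameters $\eps,\delta,\beta\in(0,1]$.

Operation:
\begin{enumerate}
\item Let $T=\lceil4\log(2/\beta)\rceil$, $\eps_0=\frac{\eps}{5T}$ and $\delta_0=\frac{\delta}{3T}$. If $n<\log(1/\delta_0)/\eps_0$, output $\bot$.
\item Run $\AlignRun(\cT,\eps_0,\delta_0)$ independently $T$ times, with the oracle\\ $\Ac=\Halve(\cdot,\eps_0,\delta_0,\beta/2)$.
\item Output the first result other than $\bot$, or $\bot$ if there is none.
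\end{enumerate}
\end{boxedalg}

\subsubsection{Properties of $\Main$}

Note that $T\ge3$, so $\eps_0,\delta_0\le1/4$ as the subroutines require.

\begin{theorem}[Privacy of $\Main$]\label{thm:priv}
$\Main$ is $(\eps,\delta)$-DP for every $n$.
\end{theorem}
\begin{proof}
The first step does not read the tuples. For the rest, combine Claims~\ref{clm:halve-priv} and~\ref{clm:align-priv} with Fact~\ref{fact:comp}.
\end{proof}

\begin{theorem}[Utility of $\Main$]\label{thm:util}
Suppose that $n\ge\log(1/\delta_0)/\eps_0$ and
\[
\eta:=\frac{4\sqrt{Q\log(1/\delta_0)}}{\eps_0n}\Big(\sqrt d+\sqrt{2\log(2Q/\beta)}\Big)\le\frac14 .
\]
Then $\Main$ is a $(32\eta,\rmin,\beta,\Delta)$-averages-estimator for every $\Delta>4$.
\end{theorem}
\begin{proof}
By Claim~\ref{clm:correct}, all runs return $\bot$ with probability at most $(3/4)^T\le\beta/2$. Conditioned on the contrary, the output is distributed as $\Ac(U^*)$. Column $i$ of $U^*$ and its average $a_i$ lie in $B_i$. So Claim~\ref{clm:halve-util} applies to it with $r=2\max\{r_i,\rmin\}$, and gives the required bound for all $i$ except with probability $\beta/2$.
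\end{proof}

\begin{remark}[Run time of $\Main$]\label{rem:time}
To find an alignment, order one reference arbitrarily, compute the sequences that this forces, and check the definition. Steps~\ref{step:check} and~\ref{step:table} of $\AlignRun$ thus evaluate $O(n\log(1/\delta_0))$ sequences $X_h(Z_j)$, each in time $O(dk^2)$. A call to $\Halve$ takes time $O(dnQ)$. The worst-case total is $O\big(Tdkn(k\log(1/\delta_0)+L)\big)=\tilde O(dk^2n)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $H\ge\log2$, and use $\Main$. By Theorem~\ref{thm:priv} and Remark~\ref{rem:time}, we only need to compare the parameters of Theorem~\ref{thm:util} with \eqref{eq:n} and \eqref{eq:alpha}. Each of $T$, $L+1$ and $\log(2Q/\beta)$ is $O(H)$. The assumption on $\ell$ gives $\ell\ge8$ and
\[
T\le\eps\ell,\qquad 1/\eps_0\le5\ell,\qquad \log(1/\delta_0)\le\min\{\eps\ell,\ 2\log(\ell/\delta)\}.
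\]
Therefore
\[
\frac{\log(1/\delta_0)}{\eps_0}\le5T\ell=O(\ell H)
\qquad\text{and}\qquad
\eta=O\bigg(\frac{\ell H\sqrt{dk\log(\ell/\delta)}}{n}\bigg).
\]
For large enough $\lambda$, condition \eqref{eq:n} implies both hypotheses of Theorem~\ref{thm:util}, and $32\eta\le\alpha$.

If $H<\log2$, then $d=k=1$, $\rmin>\Lambda/2$ and $\beta>1/2$. In this case output the average of the input plus Gaussian noise with $\sigma=\frac{4\Lambda}{\eps n}\sqrt{\log(3/\delta)}$. This is $(\eps,\delta)$-DP by Fact~\ref{fact:gauss}, and with probability at least $1/2$ the error is at most $\sigma\le\alpha\rmin$.
\end{proof}

\section{Conclusion}

The privacy of the ordering step rests on one property: an additional reference can only erase rows or cause rejection. The geometry of the clusters enters only through one inequality in the proof of correctness, and their radii are never estimated. The repetitions cost a factor $O(\log(2/\beta))$ in the error, which the parameter $\ell$ of \cite{CKMST21} absorbs. We have not optimized the constants or evaluated the algorithm empirically.

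\end{document}
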